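# One-to-one identifiability of partial-mastery cognitive diagnostic models without pure items

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial-mastery cognitive diagnostic models (PM-CDMs) describe a subject by continuous mastery scores that follow a Gaussian copula. The available identifiability theorem recovers generic parameters up to finitely many alternatives. It requires two pure items for every attribute and a third for one attribute.

We strengthen the conclusion to unique recovery and remove the need for pure items. Suppose that the rows of the $Q$-matrix have more than $4N$ distinct subset sums, where $N$ is the number of parameters. We prove that the model is generically identifiable if and only if every attribute is required by at least two items. The $Q$-matrix and the number of attributes are then also identified among models with at most $N$ parameters. We further settle generic identifiability for every $Q$-matrix containing two identity submatrices, and show that four pure items per attribute are necessary and sufficient for identifiability at every parameter point. The proofs rest on the algebraic independence of a family of Gaussian integrals. The results cover both the fraction subtraction and the ECPE designs.

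## 1 Introduction

Cognitive diagnostic models (CDMs) explain test responses through a small set of skills, or attributes. A binary $Q$-matrix records which attributes each item requires (Junker and Sijtsma, 2001; de la Torre, 2011). In a standard CDM an attribute is either present or absent. Shang et al. (2021) introduced PM-CDMs, in which it is mastered to a degree between 0 and 1.

Estimates from either kind of model can be interpreted only if the response distribution determines the parameters. For binary attributes, this question has been approached through tensor decompositions (Allman et al., 2009) and through identity submatrices of $Q$ (Xu, 2017). Gu (2022) showed that dependence among binary attributes can make two pure items per attribute sufficient. Lin and Xu (2026) obtained conditions without pure items for Boolean factor models. These arguments use a finite latent space.

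The closest work to ours is Wu, Martinková and Erosheva (2026). Their Theorems 1 and 2 state that a PM-CDM with $K$ attributes and $J$ items is generically finite-to-one in two cases: when $K=1$ and $J\ge4$, and when $K\ge2$ and $Q$ contains two identity matrices and one further pure item. They ask whether recovery is unique and whether the condition on pure items can be weakened. They also note that the fraction subtraction test falls outside their theory. We know of no later improvement.

This paper answers both questions. Our conditions include all of theirs and give one-to-one recovery. They also allow tests with no pure items, and even tests with far fewer items than attributes. The main technique comes from functional transcendence. We use abstract derivations as in Ax (1971), together with the connection-form method of Blázquez-Sanz et al. (2021), and we prove the statements needed here directly.

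Section 2 defines the models, and Section 3 collects the analytic and algebraic tools. Section 4 states and proves the main theorem. Section 5 derives simpler conditions and treats two real $Q$-matrices. Section 6 discusses limitations.

## 2 Model Formulation

### 2.1 Cognitive Diagnostic Models

Let $y_1,\dots,y_J$ be binary responses. Let $Q$ be a $J\times K$ binary matrix with rows $q_j$ and with no zero row or column. Item $j$ is *pure* if $q_j$ is a standard basis vector $e_k$. We write $\preceq$ for the coordinatewise order and $[J]=\{1,\dots,J\}$.

A subject with profile $\alpha\in\{0,1\}^K$ answers item $j$ correctly with probability $\theta_{j,\alpha}$. We impose the same constraints as Wu et al. (2026). The probability $\theta_{j,\alpha}$ depends only on the required attributes, it is nondecreasing in $\alpha$, and $\theta_{j,e_k}>\theta_{j,0}$ when $q_j=e_k$.

### 2.2 Partial-Mastery Cognitive Diagnostic Models

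Let $z\sim N(\mu,\Sigma)$, with $\Sigma=(\sigma_{kl})$ positive definite, and put $\eta=(\mu,\Sigma)$. The mastery scores are $d_k=\Phi(z_k)$. Given $\mathbf d$, the responses are independent with success probabilities

$$
f_j(\mathbf d)=\sum_{\alpha}\theta_{j,\alpha}\prod_k d_k^{\alpha_k}(1-d_k)^{1-\alpha_k}=\sum_{a\in B_j}\beta_{ja}\mathbf d^a,
\qquad \mathbf d^a=\prod_kd_k^{a_k}.
$$

In PM-DINA, $B_j=\{0,q_j\}$. In PM-GDINA, $B_j=\{a:0\preceq a\preceq q_j\}$. By a PM-CDM we mean any model in which each $B_j$ lies between these two sets. The coefficients $\beta$ are linear coordinates for the free item parameters, so $x=(\beta,\eta)$ has dimension

$$
N=\sum_j|B_j|+\frac{K(K+3)}2 .
$$

Let $\Omega$ be the set of parameters satisfying the constraints. Let $\Omega^+\supset\Omega$ be the connected open set in which $\beta$ is unrestricted.

For $S\subseteq[J]$, put $f_S=\prod_{j\in S}f_j$ and $q_S=\sum_{j\in S}q_j$. Two summaries of $Q$ will be used:

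$$
n=q_{[J]},\qquad \nu(Q)=\#\{q_S:S\subseteq[J]\}.
$$

Thus $n_k$ is the number of items requiring attribute $k$.

## 3 Preliminaries

### 3.1 Notions of Identifiability

The response distribution is equivalent to the vector $F(x)$ with coordinates

$$
F_S(x)=\Pr(y_j=1\text{ for all }j\in S)=\mathbb E f_S(\mathbf d).
$$

The last expression defines a real analytic map on $\Omega^+$.

**Definition 1.** The model is *globally identifiable* if $F$ is injective on $\Omega$. It is *generically identifiable* if, for almost every $x\in\Omega$, every $\tilde x\in\Omega$ with $F(\tilde x)=F(x)$ arises from $x$ by permuting attributes whose columns in $Q$ are identical.

When the columns are distinct, the second condition says that $\tilde x=x$. Both notions imply the finite-to-one property that Wu et al. (2026) call local identifiability.

A nonzero analytic function on a connected open set vanishes only on a null set. If the Jacobian of $F$ has rank below $N$ everywhere, the constant rank theorem therefore gives a curve of equivalent parameters through almost every point.

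The next lemma turns a pair of equivalent points into an identity between analytic functions. A tilde marks objects belonging to a second PM-CDM on the same items, which may coincide with the first.

**Lemma 1.** *Suppose that $F$ has generic rank $N$. For almost every $x$, the following holds. If a PM-CDM with $\tilde N\le N$ satisfies $\tilde F(\tilde x)=F(x)$, then $\tilde N=N$, and there is an analytic diffeomorphism $\psi$ from a connected neighborhood $U$ of $x$ onto a neighborhood of $\tilde x$ such that*

$$
\psi(x)=\tilde x,\qquad \tilde F\circ\psi=F. \tag{3.1}
$$

*Proof.* There are finitely many competing models, so fix one. Discard the null set where $F$ has rank below $N$. Cover the rest by countably many open sets $O$, on each of which $\pi\circ F$ is a diffeomorphism for some coordinate projection $\pi$ onto $\mathbb R^N$.

By Sard's theorem, the critical values of $\pi\circ\tilde F$ form a null set. Discard its preimage in $O$. This disposes of the case $\tilde N<N$, in which all points are critical.

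Cover the regular points of $\pi\circ\tilde F$ by countably many open sets $\tilde O$ on which it is a diffeomorphism, and put $\psi=(\pi\circ\tilde F|_{\tilde O})^{-1}\circ\pi\circ F|_O$. On each component of the domain of $\psi$, the equation $\tilde F\circ\psi=F$ holds either identically or on a null set. Discard these null sets as well. ∎

### 3.2 A Differential System for the Latent Moments

Let $\mathcal A=\{a\in\mathbb Z^K:0\preceq a\preceq n\}$ and $\varphi=\Phi'$. For a polynomial $p$ and a multi-index $i$, define

$$
\Lambda_i(p)=\mathbb E\Big[(\partial^ip)(\mathbf d)\prod_k\varphi(z_k)^{i_k}\Big],
\qquad
G_{ia}=\Lambda_i(\mathbf d^a)\quad(i,a\in\mathcal A).
$$

Then $G_{ia}=0$ unless $i\preceq a$, and the diagonal of $G$ is positive. Row $0$ consists of the moments $m_a=\mathbb E\mathbf d^a$. Writing $[p]_a$ for the coefficient of $\mathbf d^a$ in $p$, we have

$$
F_S=\Lambda_0(f_S)=\sum_{a\in\mathcal A}G_{0a}[f_S]_a. \tag{3.2}
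$$

Put $P=\Sigma^{-1}$, $b=P\mu$ and $\Delta_i=\operatorname{diag}(i)$. Let $\tau_i\eta$ be the Gaussian parameter obtained by replacing $(b,P)$ with $(b,P+\Delta_i)$. Completing the square gives

$$
\Lambda_i(p)=w_i\,\mathbb E_{\tau_i\eta}[\partial^ip],
\qquad
w_i=(2\pi)^{-|i|/2}\det(I+\Sigma\Delta_i)^{-1/2}e^{u_i}, \tag{3.3}
$$

where

$$
u_i=\tfrac12b^T\{(P+\Delta_i)^{-1}-P^{-1}\}b=-\tfrac12\mu^T\Delta_i(I+\Sigma\Delta_i)^{-1}\mu. \tag{3.4}
$$

The functions $u_i$, $i\ne0$, are linearly independent modulo constants. Indeed, $u_i$ has a pole along the irreducible hypersurface $\det(P+\Delta_i)=0$, and no other $u_{i'}$ does.

Let $s_k=\sqrt{1+\sigma_{kk}}$. The quantities $h_k=\mu_k/s_k$ and $r_{kl}=\sigma_{kl}/(s_ks_l)$ are coordinates for $\eta$. Let $\mathcal C$ be the set of multi-indices $c$ with $1\le|c|\le2$. We index a basis of one-forms by $\mathcal C$:

$$
\omega_{e_k}=s_k\,\mathrm dh_k,\qquad
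\omega_{2e_k}=\tfrac12s_k^2\,\mathrm dr_{kk},\qquad
\omega_{e_k+e_l}=s_ks_l\,\mathrm dr_{kl}\quad(k<l).
$$

In the coordinates $(\mu,\Sigma)$, these forms have rational coefficients. The following lemma is a version of the identities of Plackett (1954) and Koyama and Takemura (2015).

**Lemma 2.** *For a fixed polynomial $p$,*

$$
\mathrm d\Lambda_0(p)=\sum_{c\in\mathcal C}\Lambda_c(p)\,\omega_c. \tag{3.5}
$$

*Moreover, $\mathrm dG=\Gamma G$, where $\Gamma=\sum_s\Gamma_s(\eta)\,\mathrm d\eta_s$ is a matrix of rational one-forms, supported on $i\preceq a$, with $\Gamma_{ii}=\mathrm d\log w_i$.*

*Proof.* Let $g(z)=p(\mathbf d)$, and use subscripts for derivatives in $z$. The heat equation for the normal density gives

$$
\mathrm d\,\mathbb Eg=\sum_k\mathbb Eg_k\,\mathrm d\mu_k+\tfrac12\sum_{k,l}\mathbb Eg_{kl}\,\mathrm d\sigma_{kl}.
$$

Here $\mathbb Eg_k=\Lambda_{e_k}(p)$ and $\mathbb Eg_{kl}=\Lambda_{e_k+e_l}(p)-1_{k=l}\,\mathbb E[z_kg_k]$. Gaussian integration by parts gives

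$$
s_k^2\,\mathbb E[z_kg_k]=\mu_k\Lambda_{e_k}(p)+\sum_l\sigma_{kl}\Lambda_{e_k+e_l}(p).
$$

Substituting and collecting terms yields (3.5). Applying (3.5) at $\tau_i\eta$ in (3.3) gives

$$
\mathrm d\Lambda_i=(\mathrm d\log w_i)\Lambda_i+\sum_c(\tau_i^*\omega_c)\Lambda_{i+c}.
$$

The system closes because $\Lambda_{i+c}(\mathbf d^a)=0$ when $a\in\mathcal A$ and $i+c\notin\mathcal A$. ∎

### 3.3 Derivations

Let $U\subseteq\Omega^+$ be connected and open, and let $L$ be the fraction field of the real analytic functions on $U$. A *derivation* is an $\mathbb R$-linear map $D:L\to L$ satisfying the product rule. No continuity is required.

We use three standard facts (Lang, 2002, Chapter VIII, §5). Derivations obey the chain rule for algebraic functions. Their values on an algebraically independent family can be prescribed freely. An element annihilated by every derivation that annihilates the coordinates $x$ is algebraic over $\mathbb R(x)$.

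Let $\mathfrak g$ be the real Lie algebra spanned by the matrix units $E_{ia}$ with $i\preceq a$ in $\mathcal A$ and $(i,a)\ne(0,0)$. Define

$$
\Gamma(D)=\sum_s\Gamma_s(\eta)D\eta_s,\qquad
\Xi(D)=G^{-1}\{DG-\Gamma(D)G\}\in L\otimes\mathfrak g .
$$

The matrix $\Xi(D)$ measures the failure of the chain rule for $G$. It vanishes when $D$ is an ordinary partial derivative. By (3.3),

$$
\Xi(D)_{ii}=\chi_D(u_i),\qquad \chi_D(v):=e^{-v}D(e^v)-Dv. \tag{3.6}
$$

The map $\chi_D$ is additive on analytic functions. If $\chi_D(v)=0$ for all $D$, then $v$ is constant, since otherwise $v$ and $e^v$ are algebraically independent.

Given an analytic map $\psi:U\to\tilde\Omega^+$, we regard the objects of the second model as functions on $U$ and define $\tilde\Xi$ in the same way. The next argument follows the method of Ax (1971) and Blázquez-Sanz et al. (2021).

**Lemma 3.** *The set $H$ of all pairs $(\Xi(D),\tilde\Xi(D))$ equals $L\otimes\mathfrak h$ for a real Lie subalgebra $\mathfrak h\subseteq\mathfrak g\oplus\tilde{\mathfrak g}$.*

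*Proof.* Equality of the mixed partial derivatives of $G$ gives the rational identities $\partial_s\Gamma_t-\partial_t\Gamma_s=[\Gamma_s,\Gamma_t]$. Hence the operators $\nabla_D=D-\Gamma(D)$ satisfy $[\nabla_D,\nabla_{D'}]=\nabla_{[D,D']}$. Since $G^{-1}\circ\nabla_D\circ G=D+\Xi(D)$, we obtain

$$
\Xi([D,D'])=D\,\Xi(D')-D'\,\Xi(D)+[\Xi(D),\Xi(D')]. \tag{3.7}
$$

The same identity holds for $\tilde\Xi$.

The set $H$ is an $L$-vector space. Taking $D$ to be a partial derivative in (3.7) shows that $H$ is closed under entrywise partial differentiation. Choose a basis of $H$ in reduced echelon form. Each partial derivative of a basis vector lies in $H$ and vanishes at all pivots, so it is zero. The basis is therefore real, and $H=L\otimes\mathfrak h$.

It follows that $H$ is closed under entrywise application of every derivation. By (3.7), it is then closed under brackets. ∎

### 3.4 Identifiability Problem for PM-CDMs

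The latent moments cannot be treated as free parameters. In a test of pure items, an affine change of each $d_k$ can be absorbed into the item coefficients and the moments without changing $F$.

This affects Step 1 of Wu et al. (2026). That step considers three pure items for one attribute and two for another. It frees the eleven reduced class probabilities, which is equivalent to freeing the moments $m_a$ with $0\prec a\preceq(3,2)$, and reports Jacobian rank 21. The four affine directions bound the rank of this relaxed model by 17. We therefore do not use that computation. The statements of their two theorems follow from Theorem 1 below.

## 4 Main Identifiability Results

### 4.1 Main Theorem

**Theorem 1.** *Consider a PM-CDM with $N$ parameters.*

*(i) Suppose that $\nu(Q)>4N$. The model is generically identifiable if and only if every attribute is required by at least two items. In that case, for almost every $x\in\Omega$, any PM-CDM with at most $N$ parameters that produces the distribution $F(x)$ has the same $K$, $Q$, item parameters and $(\mu,\Sigma)$, up to relabeling the attributes.*

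*(ii) Suppose that every attribute has at least two pure items. The model is generically identifiable if and only if either $K=1$ and $J\ge4$, or $K\ge2$ and $J\ge5$.*

*(iii) The model is globally identifiable if and only if every attribute has at least four pure items.*

The proof has three steps. Step 1 shows that the entries of $G$ behave like independent indeterminates. Step 2 identifies $(\mu,\Sigma)$ up to signs and labels under the following condition.

> **(R)** The Jacobian of $(F_S)_{S\ne[J]}$ has generic rank $N$.

Step 3 derives (R) from the counting condition and recovers the item parameters, which proves (i). Section 4.5 proves (ii) and (iii).

### 4.2 Step 1: Algebraic Independence of the Gaussian Integrals

**Proposition 1.** *For every $\xi\in L\otimes\mathfrak g$, there is a derivation with $Dx=0$ and $DG=G\xi$. Consequently, the entries $G_{ia}$ with $i\preceq a$ and $(i,a)\ne(0,0)$ are algebraically independent over $\mathbb R(x)$.*

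*Proof.* By Lemma 3, the values of $\Xi$ form $L\otimes\mathfrak h_1$ for a subalgebra $\mathfrak h_1\subseteq\mathfrak g$. We show that $\mathfrak h_1=\mathfrak g$.

A nontrivial polynomial relation over $\mathbb R(x)$ among functions analytic on $\Omega^+$ extends from $U$ to $\Omega^+$. It then restricts nontrivially to almost every line $t\mapsto(\beta,t\mu,\Sigma)$. On such a line, $e^{u_i}$ becomes $e^{t^2u_i(\eta)}$. For almost every $\eta$, the numbers $u_i(\eta)$, $i\ne0$, are linearly independent over $\mathbb Q$. Comparing growth rates shows that the functions $e^{u_i}$, $i\ne0$, are algebraically independent over $\mathbb R(x)$. By (3.6), every diagonal that occurs in $\mathfrak g$ therefore occurs in $\mathfrak h_1$.

Choose $\zeta\in\mathfrak h_1$ whose differences $\zeta_{ii}-\zeta_{aa}$, $i\ne a$, are nonzero and pairwise distinct. The coordinate subspace indexed by $\{i:i\preceq a\}$ is invariant under $\zeta$ and contains its eigenvector for $\zeta_{aa}$. Hence a real matrix $T$, supported on $i\preceq a$ and with unit diagonal, makes $T^{-1}\zeta T$ diagonal.

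The algebra $\mathfrak h_2=T^{-1}\mathfrak h_1T\subseteq\mathfrak g$ splits into eigenspaces of $\operatorname{ad}(T^{-1}\zeta T)$. It is therefore spanned by all diagonal matrices in $\mathfrak g$ and some of the units $E_{ia}$.

Suppose that $E_{ia}\notin\mathfrak h_2$ for some $a=i+e_k$. Put $G'=GT$. Whenever $Dx=0$, we have $DG'=G'\xi'$ with $\xi'\in L\otimes\mathfrak h_2$, so $\xi'_{ia}=0$. No index lies strictly between $i$ and $a$. Thus

$$
DG'_{ia}=G'_{ia}\xi'_{aa},\qquad DG'_{aa}=G'_{aa}\xi'_{aa},
$$

and $G'_{ia}/G'_{aa}$ is algebraic over $\mathbb R(x)$.

Let $h$ and $s$ be the values of $h_k$ and $s_k$ at $\tau_i\eta$. By (3.3),

$$
G_{ii}=i!\,w_i,\qquad G_{ia}=a!\,w_i\Phi(h),\qquad G_{aa}=a!\,w_i\varphi(h)/s .
$$

So $(\Phi(h)+C)/\varphi(h)$ is algebraic over $\mathbb R(x)$ for a constant $C$. On almost every line considered above, $h$ is a nonzero multiple of $t$. The ratio then grows like $e^{h^2/2}$ in at least one direction, which an algebraic function cannot do.

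Thus $\mathfrak h_2$ contains every $E_{i,i+e_k}$. These units generate all off-diagonal units, so $\mathfrak h_2=\mathfrak g$ and $\mathfrak h_1=\mathfrak g$.

Given $\xi$, choose $D$ with $\Xi(D)=\xi$. Subtracting $\sum_s(Dx_s)\,\partial/\partial x_s$ makes $Dx=0$ and leaves $\Xi(D)$ unchanged. Since $G(L\otimes\mathfrak g)=L\otimes\mathfrak g$, the values $DG_{ia}$ can be prescribed freely. Differentiating a polynomial relation of least degree now shows that no such relation exists. ∎

### 4.3 Step 2: Identification of $(\mu,\Sigma)$

We first show that the exponents $u_a$ determine $\eta$ up to signs, even when they are known only up to additive constants. Formula (3.4) defines $u_a$ as a rational function of an arbitrary vector $\mu$ and symmetric matrix $\Sigma$.

**Lemma 4.** *Let $\eta'$ and $\eta''$ be analytic maps from $U$ to such pairs $(\mu,\Sigma)$, each with an image that has interior points. Suppose that $u_a(\eta'')-u_a(\eta')$ is a constant $C_a$ for every $a\in\{0,1,2\}^K$, where $K\ge2$. Then there are constant signs $\epsilon_k$ such that $\mu''_k=\epsilon_k\mu'_k$ and $\sigma''_{kl}=\epsilon_k\epsilon_l\sigma'_{kl}$.*

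*Proof.* The function $u_a$ involves only the attributes in the support of $a$, so it suffices to treat $K=2$. Then $u=(u_a)$ is a rational map of five parameters. Let $X$ be the Zariski closure of its image.

The hypothesis gives $X+C=X$. Hence $X+tC=X$ for all integers $t$, and so for all $t$. Thus $C$ is tangent to $X$ at its smooth points. At a generic parameter, the tangent space is the image of $\mathrm du$. By continuity, the matrix $[\,\mathrm du\mid C\,]$ has rank at most five wherever it is defined. In particular, $C$ lies in the image of $\mathrm du$ wherever $\mathrm du$ is injective.

Put $v_a=(P+\Delta_a)^{-1}b$. By (3.4), the derivative of $u_a$ in the direction $(\dot b,\dot P)$ is

$$
g(v_a)-g(v_0),\qquad g(v)=\dot b^Tv-\tfrac12v^T\dot Pv. \tag{4.1}
$$

Fix $t_0\in\{0,1,2\}$ and take

$$
P=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad b=(1,\,2+t_0)^T .
$$

The point $v_{(s,t)}$ is the solution $(p_1,p_2)$ of

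$$
(2+s)p_1+p_2=1,\qquad p_1+(2+t)p_2=2+t_0 .
$$

For $t=t_0$, all three points equal $(0,1)$. Each of the other two values of $t$ gives three distinct points on a line, and these two lines are distinct and miss $(0,1)$.

A polynomial of degree at most two that vanishes at those six points is a constant multiple of the product of the equations of the two lines. If it also vanishes at $(0,1)$, it is zero. By (4.1), $\mathrm du$ is therefore injective at this parameter. Hence $C$ has the form (4.1), and $C_{(s,t_0)}$ does not depend on $s$.

Varying $t_0$ and exchanging the attributes shows that every $C_a$ equals $C_0=0$.

It remains to read off the parameters. We have

$$
u_{te_k}=-\frac{t\mu_k^2}{2(1+t\sigma_{kk})},
$$

and the values at $t=1,2$ generically determine $\sigma_{kk}$ and $\mu_k^2$. The difference $u_{e_l+te_k}-u_{e_l}$ has the same form, with $\mu_k$ and $\sigma_{kk}$ replaced by

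$$
\mu_k-\frac{\sigma_{kl}\mu_l}{1+\sigma_{ll}}
\qquad\text{and}\qquad
\sigma_{kk}-\frac{\sigma_{kl}^2}{1+\sigma_{ll}} .
$$

It therefore determines $\sigma_{kl}^2$, and then $\mu_k\mu_l\sigma_{kl}$. This gives the stated relations. The signs are constant because $L$ is a field. ∎

**Proposition 2.** *Suppose that $K\ge2$, every $n_k\ge2$, and (R) holds. Let $\psi$ be as in (3.1). Then $\tilde K=K$. After relabeling the attributes of the second model, $\tilde n=n$, and there are constant signs $\epsilon_k$ such that, on $U$,*

$$
\tilde\mu_k=\epsilon_k\mu_k,\qquad \tilde\sigma_{kl}=\epsilon_k\epsilon_l\sigma_{kl}.
$$

*Proof.* **The two Lie algebras are isomorphic.** Because $\psi$ is a diffeomorphism, Proposition 1 applies to both models. The algebra $\mathfrak h$ of Lemma 3 therefore projects onto both $\mathfrak g$ and $\tilde{\mathfrak g}$.

By (3.1), the two Jacobians have the same column space $\mathcal T$ over $L$. Let matrices act on polynomials through their coefficient vectors. Applying a derivation to (3.2) gives

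$$
DF_S=\sum_s\frac{\partial F_S}{\partial x_s}Dx_s+\Lambda_0\big(\Xi(D)f_S\big).
$$

The second model gives a similar expression for the same element $DF_S$. Subtracting, we obtain

$$
\big(\Lambda_0(\xi f_S)-\tilde\Lambda_0(\tilde\xi\tilde f_S)\big)_S\in\mathcal T
\qquad\text{for all }(\xi,\tilde\xi)\in\mathfrak h. \tag{4.2}
$$

The set $\{\xi:(\xi,0)\in\mathfrak h\}$ is an ideal of $\mathfrak g$. Every nonzero ideal contains $E_{0n}$. To see this, split the ideal under the action of the diagonal matrices. It contains either an off-diagonal unit or a nonzero diagonal matrix, and bracketing the latter with a suitable $E_{0a}$ also gives an off-diagonal unit. From $E_{ia}$ we reach $E_{0n}$ by bracketing with $E_{0i}$ if $i\ne0$ and with $E_{an}$ if $a\ne n$.

If $(E_{0n},0)\in\mathfrak h$, then (4.2) puts the vector $([f_S]_n)_S$ in $\mathcal T$. This vector vanishes for $S\ne[J]$, and its remaining entry is $\prod_j\beta_{j,q_j}\ne0$. That contradicts (R), so the ideal is zero.

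The same argument, with the same $\mathcal T$, applies to $\tilde{\mathfrak g}$. Hence $\mathfrak h$ is the graph of a Lie algebra isomorphism $\mathfrak g\to\tilde{\mathfrak g}$.

**The exponents agree.** Filtering $\mathfrak g$ by $|a|-|i|$ shows that the eigenvalues of $\operatorname{ad}\xi$ are zeros together with the linear forms $\xi_{ii}-\xi_{aa}$, $i\prec a$. An isomorphism preserves the characteristic polynomial of $\operatorname{ad}\xi$. By unique factorization, it matches these forms bijectively with those of $\tilde{\mathfrak g}$.

If $(i,a)$ is matched with $(i',a')$, then (3.6) gives

$$
\chi_D(u_a-u_i-\tilde u_{a'}+\tilde u_{i'})=0\qquad\text{for every }D .
$$

The argument of $\chi_D$ is therefore constant. So the set of one-forms

$$
\mathcal R=\{\rho_{ia}=\mathrm du_a-\mathrm du_i:\ i\prec a\}
$$

is the same for the two models.

**The labels agree.** The forms $\mathrm du_a$, $a\ne0$, are linearly independent over $\mathbb R$, and $u_0=0$. Hence $\rho_{ia}+\rho_{i'a'}\in\mathcal R$ exactly when $a=i'$ or $a'=i$. Thus $\rho_{0n}$ is the only element of $\mathcal R$ whose sum with every element of $\mathcal R$ lies outside $\mathcal R$.

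Form a directed graph on those $\rho\in\mathcal R$ for which $\rho_{0n}-\rho\in\mathcal R$, with an arrow $\rho\to\rho'$ when $\rho'-\rho\in\mathcal R$. Its vertices fall into two families,

$$
\{\rho_{0a}:0\prec a\prec n\}\qquad\text{and}\qquad\{\rho_{n-a,n}:0\prec a\prec n\}.
$$

No arrow joins the two families. Within each, the arrows reproduce the order on the indices $a$. Each family is connected, because every index lies above some $e_k$, and $e_k,e_l\prec e_k+e_l\prec n$.

The graph depends only on $\mathcal R$, so the two families of the second model must be these two components. We obtain an order isomorphism $\tilde{\mathcal A}\to\mathcal A$.

Such an isomorphism permutes coordinates. Indeed, the elements covering exactly one element are the $te_k$ with $t\ge1$. They form $K$ mutually incomparable chains, and every element is the join of those below it. After relabeling, we therefore have $\tilde K=K$, $\tilde n=n$, and one of the two alternatives

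$$
\mathrm d\tilde u_a=\mathrm du_a\ \text{ for all }a,
\qquad\text{or}\qquad
\mathrm d\tilde u_a=\mathrm d(u_n-u_{n-a})\ \text{ for all }a .
$$

By (3.4), $u_n-u_{n-a}=u_a(\eta^*)$, where $\Sigma^*=-(P+\Delta_n)^{-1}$ and $\mu^*=\Sigma^*b$. Under the second alternative, Lemma 4 would give $\tilde\sigma_{kk}=\sigma^*_{kk}<0$, which is impossible. So the first alternative holds, and Lemma 4 completes the proof. ∎

### 4.4 Step 3: Identification of the Item Parameters

Every monomial of $f_S$ divides $\mathbf d^{q_S}$, and $[f_S]_{q_S}\ne0$ in $L$. Polynomials $f_S$ with distinct sums $q_S$ are therefore linearly independent over $L$. Also, removing an item reduces the number of subset sums by a factor of at most two.

**Lemma 5.** *Let $g_S$, $S\subseteq[J]$, be polynomials over $L$. Suppose that there are an item $j$ and polynomials $g\ne0$ and $g'$ such that*

$$
g_{S\cup\{j\}}=gf_S+g'g_S\qquad\text{whenever }j\notin S .
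$$

*Then the span $V$ of the $g_S$ has dimension at least $\nu(Q)/4$.*

*Proof.* The polynomials $gf_S$ with $j\notin S$ span a space of dimension at least $\nu(Q)/2$. They all lie in $V+g'V$. ∎

*Proof of Theorem 1(i).* If $n_k=1$, then $\Lambda_{2e_k}(f_S)=0$ for every $S$. By (3.5), $\partial F/\partial r_{kk}=0$, so the model is not generically identifiable.

Now suppose that every $n_k\ge2$. Necessarily $K\ge2$, because $K=1$ gives $\nu(Q)=J+1<4N$. For each nonzero $a\in\mathcal A$, Proposition 1 provides a derivation $D_a$ with

$$
D_ax=0,\qquad D_aG_{0a'}=1_{a=a'} .
$$

**Verification of (R).** Write the Jacobian of $(F_S)_{S\ne[J]}$ in the basis consisting of the forms $\mathrm d\beta_{ja}$ and $\omega_c$. The column for $c\in\mathcal C$ is

$$
\sum_{a\succeq c}G_{ca}\mathbf v_a,\qquad \mathbf v_a=([f_S]_a)_{S\ne[J]} .
$$

Choose distinct items $j,j'$ with $q_j+q_{j'}\succeq c$. The sets $S$ containing both give at least $\nu(Q)/4>N$ distinct sums. At least $N$ of these sums come from proper subsets of $[J]$. Comparing leading monomials shows that the vectors $\mathbf v_a$, $a\succeq c$, span a space of dimension at least $N$.

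These vectors and the other $N-1$ columns are defined over the field $L_c$ generated by $\mathbb R(x)$ and the rows of $G$ other than row $c$. Some linear functional over $L_c$ therefore annihilates the other columns but not all of these vectors. By Proposition 1, it does not annihilate column $c$. Hence every kernel vector of the Jacobian has zero copula components.

A kernel vector is thus a variation $(\dot f_j)$ of the item polynomials, with coefficients in $L$. Put

$$
g_S=\sum_{j\in S}\dot f_jf_{S\setminus\{j\}} .
$$

Then $\Lambda_0(g_S)=0$ for $S\ne[J]$. Applying $D_a$ gives

$$
[g_S]_a=-\Lambda_0\Big(\sum_{j\in S}(D_a\dot f_j)f_{S\setminus\{j\}}\Big),\qquad S\ne[J].
$$

So each vector $([g_S]_a)_{S\ne[J]}$ with $a\ne0$ lies in the span of the item columns. The equations $\Lambda_0(g_S)=0$ give the same conclusion for $a=0$.

There are at most $N-1$ item columns. The $g_S$, including $g_{[J]}$, therefore span a space of dimension at most $N$. But $g_{S\cup\{j\}}=\dot f_jf_S+f_jg_S$ for $j\notin S$, so Lemma 5 forces every $\dot f_j=0$. This proves (R).

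**Uniqueness.** Take $x\in\Omega$ outside the null set of Lemma 1, with every $\beta_{j,q_j}\ne0$. Suppose that a model with $\tilde N\le N$ reproduces $F(x)$ at $\tilde x\in\tilde\Omega$. Apply Lemma 1 and Proposition 2, and relabel the attributes accordingly.

Let $\hat f_j$ be obtained from $\tilde f_j$ by replacing $d_k$ with $1-d_k$ whenever $\epsilon_k=-1$. On $U$ we have

$$
\Lambda_0(f_S-\hat f_S)=0\qquad\text{for all }S .
$$

Applying $D_a$ gives

$$
[f_S-\hat f_S]_a=\sum_{j,a'}\Lambda_0\Big(\frac{\partial\hat f_S}{\partial\tilde\beta_{ja'}}\Big)D_a\tilde\beta_{ja'} .
$$

As vectors indexed by $S$, the right-hand sides lie in a fixed space of dimension less than $N$. As before, the vector for $a=0$ lies there too. Hence the polynomials $f_S-\hat f_S$ span a space of dimension less than $N$. For $j\notin S$,

$$
f_{S\cup\{j\}}-\hat f_{S\cup\{j\}}=(f_j-\hat f_j)f_S+\hat f_j(f_S-\hat f_S).
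$$

Lemma 5 gives $\hat f_j=f_j$ on $U$ for every $j$. Comparing leading monomials gives $\tilde Q=Q$.

At the points $x$ and $\tilde x$, both $f_j$ and $\tilde f_j$ are nondecreasing on $[0,1]^K$. If $\epsilon_k=-1$, every $f_j$ would therefore be constant in $d_k$. This contradicts $\beta_{j,q_j}\ne0$ for an item requiring attribute $k$. All signs are thus positive, and the item and copula parameters coincide. ∎

### 4.5 Tests with Pure Items

Let $W_k$ be $d_k$ standardized to mean zero and variance one, and put $M_a=\mathbb E W^a$. A pure item for attribute $k$ has $f_j=\bar f_j+\lambda_jW_k$, where $\bar f_j=\mathbb Ey_j$ and $\lambda_j>0$. For a set $S$ of pure items,

$$
\mathbb E\prod_{j\in S}(y_j-\bar f_j)=M_{q_S}\prod_{j\in S}\lambda_j. \tag{4.3}
$$

Suppose that $j$ and $j'$ are pure items for the same attribute, and that a third pure item $j''$ is correlated with them. The familiar formula from factor analysis (see Anderson and Rubin, 1956) gives

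$$
\lambda_j^2=\frac{\operatorname{Cov}(y_j,y_{j'})\operatorname{Cov}(y_j,y_{j''})}{\operatorname{Cov}(y_{j'},y_{j''})}. \tag{4.4}
$$

The next lemma is Step 3 of Wu et al. (2026), written in terms of moments.

**Lemma 6.** *If $\eta$ and the parameters of one pure item for each attribute are known, the response distribution determines every other $f_j$.*

*Proof.* For each $k$, a known affine function of the chosen pure response has conditional mean $d_k$. The distribution therefore determines $\mathbb E[f_j\mathbf d^a]$ for all $a\in\{0,1\}^K$. These monomials span a space containing $f_j$. Their Gram matrix is positive definite, because $\mathbf d$ has a positive density on $(0,1)^K$. ∎

For a single attribute, we use the classical method of counting sign changes (Karlin and Novikoff, 1963).

**Lemma 7.** *The moments $\mathbb EW_k^3$ and $\mathbb EW_k^4$ determine $(\mu_k,\sigma_{kk})$.*

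*Proof.* Write $W_k=g(Z)$, where $Z$ is standard normal and $g(t)=A+B\Phi(\mu_k+\sqrt{\sigma_{kk}}\,t)$ with $B>0$. Let $\tilde g$ correspond to a different pair of parameters. Then $\log g'-\log\tilde g'$ is a nonconstant polynomial of degree at most two. By Rolle's theorem, $g-\tilde g$ has at most three zeros.

Let $t_1,\dots,t_m$ be the zeros at which the sign changes, and let $p$ be a polynomial with $p'(v)=\prod_i(v-g(t_i))$. Both $g$ and $\tilde g$ are strictly increasing, and they agree at each $t_i$. Hence $p(g(t))-p(\tilde g(t))$ has the sign of

$$
(g(t)-\tilde g(t))\prod_i(t-t_i).
$$

This sign is constant and nonzero outside a finite set, so $\mathbb Ep(g(Z))\ne\mathbb Ep(\tilde g(Z))$. Since $\deg p\le4$ and the first two moments agree, the third or fourth moments differ. ∎

*Proof of Theorem 1(iii).* Suppose that each attribute has four pure items. Equations (4.4) and (4.3) determine their loadings and the moments $\mathbb EW_k^3$ and $\mathbb EW_k^4$. Lemma 7 gives $(\mu_k,\sigma_{kk})$, and hence the parameters of these items.

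The distribution then determines $\mathbb E[d_kd_l]$ for $k\ne l$. Its derivative in $\sigma_{kl}$ is $\mathbb E[\varphi(z_k)\varphi(z_l)]>0$, so $\sigma_{kl}$ is determined. Lemma 6 recovers the other items.

Conversely, suppose that an attribute has $t\le3$ pure items. Take $\Sigma$ diagonal and make all non-pure items constant, as the constraints permit. The attribute and its pure items carry $2t+2$ parameters. These enter $F$ only through $2^t-1<2t+2$ probabilities, so $F$ is not injective. ∎

*Proof of Theorem 1(ii).* For $K=1$, sufficiency follows from (iii), and necessity follows from the count $2J+2>2^J-1$ for $J\le3$.

For $K=2$ and $J=4$, we have $N=13$. By (4.3), $F$ depends only on four means, four loadings and $M_{11},M_{21},M_{12},M_{22}$. Its rank is at most 12, so the model is not generically identifiable.

For the remaining cases, consider three designs:

- **(A)** $K=2$, with three pure items for attribute 1 and two for attribute 2.
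- **(B)** $K=2$, with two pure items per attribute and a fifth item with $q_5=(1,1)$.
- **(C)** $K=3$, with two pure items per attribute.

If $K=2$ and $J\ge5$, the test contains (A) or (B), up to relabeling. If $K\ge3$, every triple of attributes supports a copy of (C), and these triples cover all entries of $\eta$. By Lemma 6, it suffices to prove generic identifiability for the three designs.

**Observable quantities.** By Proposition 1, $\operatorname{Cov}(d_k,d_l)\ne0$ for almost every $\eta$. Equations (4.3) and (4.4) then express the means and loadings of the pure items as smooth functions of $(F_S)_{S\ne[J]}$. They do the same for $M_{q_S}$, whenever $S\ne[J]$ consists of pure items.

In (B), write $f_5=\sum_{a\in\{0,1\}^2}\kappa_aW^a$. The moments $\mathbb E[f_5W^a]$ for $a\in\{0,1\}^2$, and the positive definite matrix $(M_{a+a'})$, are smooth functions of the same data. Hence so is $\kappa$. Using $\mathbb E[f_5W_1^2]$, we find that $\kappa_{11}M_{31}+\kappa_{10}M_{30}$ is such a function as well.

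**Verification of (R).** Define an injection $\iota:\mathcal C\to\mathcal A$ with $\iota(c)\succeq c$. For (A) and (B), use

$$
10\mapsto31,\quad01\mapsto22,\quad20\mapsto21,\quad02\mapsto12,\quad11\mapsto11 .
$$

For (C), with indices modulo 3, use

$$
e_k\mapsto2e_k+e_{k-1},\qquad 2e_k\mapsto2e_k+e_{k+1},\qquad e_k+e_l\mapsto e_k+e_l\quad(k\ne l).
$$

A kernel vector of the Jacobian in (R) is annihilated by the forms $\mathrm dM_a$, $a\in\iota(\mathcal C)$. In (B), $\mathrm dM_{31}$ is to be replaced by $\mathrm dM_{31}+(\kappa_{10}/\kappa_{11})\,\mathrm dM_{30}$, where $\kappa_{11}\ne0$ generically.

Expand these $|\mathcal C|$ forms in the basis $(\omega_c)$, using $\mathrm dm_a=\sum_cG_{ca}\omega_c$. The resulting determinant is a polynomial in the $G_{ca}$ with $c\in\mathcal C$ and $a\succeq c$. Its coefficients are algebraic over $\mathbb R(x,m)$.

Substitute $G_{ca}=1_{a=\iota(c)}$ in this polynomial. The matrix becomes

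$$
(\partial M_a/\partial m_{a'})_{a,a'\in\iota(\mathcal C)} .
$$

The extra term in (B) disappears, because $M_{30}$ involves none of these $m_{a'}$. Apart from means and variances, $M_a$ involves only moments $m_{a'}$ with $a'\preceq a$. The matrix is therefore triangular with a positive diagonal.

So the polynomial is nonzero. By Proposition 1, the determinant is nonzero almost everywhere. A kernel vector thus has no component in $\eta$. It also fixes the $\bar f_j$, the $\lambda_j$ and $\kappa$, so it is zero. This proves (R).

**Uniqueness.** By Lemma 1 and Proposition 2, for almost every $x$, any equivalent $\tilde x\in\Omega$ has $\tilde z$ distributed as $(\epsilon_kz_{\pi(k)})_k$, for some permutation $\pi$ and signs $\epsilon_k$. The moments $M_{2e_k+e_l}$ are observable, so

$$
M_{2e_k+e_l}=\epsilon_lM_{2e_{\pi(k)}+e_{\pi(l)}}\qquad(k\ne l).
$$

Each $M_{2e_k+e_l}$ involves $m_{2e_k+e_l}$ and no other third-order moment. By Proposition 1, these numbers are almost everywhere nonzero with distinct absolute values. Hence $\pi$ is the identity and all signs are positive, so $\tilde\eta=\eta$. The item parameters now follow from $\bar f_j$, $\lambda_j$ and $\kappa$. ∎

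## 5 Applications

### 5.1 Simpler Conditions on the $Q$-Matrix

Let $r$ be the rank of $Q$. Then

$$
\nu(Q)\ge2^{r-1}(J-r+2). \tag{5.1}
$$

To prove this, start with $r$ independent rows, which give $2^r$ sums. Adding a row $q$ creates at least one new sum on each line parallel to $q$ that already contains a sum. There are at least $2^{r-1}$ such lines, because $r-1$ of the initial rows remain independent modulo $q$.

**Corollary 1.** *In each of the following classes, a model is generically identifiable if and only if every attribute is required by at least two items:*

*(a) PM-DINA models with $K\ge8$ and $Q$ of full column rank;*

*(b) PM-CDMs in which each item requires at most $s$ attributes and $K\ge K_0(s)$, where $K_0(s)$ depends only on $s$.*

*Proof.* In (a), $4N=8J+2K(K+3)$. At $J=K$, the bound (5.1) is $2^K>2K^2+14K$. Each further item adds $2^{K-1}>8$ to the bound.

In (b), we have $K\le sr$, $J\le r(J-r+2)$ and $N\le2^sJ+K(K+3)/2$. Hence

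$$
4N\le(J-r+2)\{2^{s+2}r+sr(sr+3)\}.
$$

The expression in braces is below $2^{r-1}$ for large $r$, and $r\ge K/s$. In both cases Theorem 1(i) applies. ∎

For a small example without pure items, place nine attributes on a cycle and use one item for each adjacent pair. The $Q$-matrix is invertible, so $\nu(Q)=512$. PM-GDINA has $N=90$ and is therefore generically identifiable.

**Corollary 2.** *The shortest generically identifiable PM-DINA test with $K$ attributes has $J=2\log_2K+O(1)$ items. This length is attained with distinct columns in $Q$.*

*Proof.* Identifiability requires $2^J-1\ge N>K^2/2$. Conversely, let $K$ be large and $J=\lceil2\log_2K\rceil+2$. Choose $K$ distinct binary columns that span $\mathbb R^J$, each with at least two ones. Then $\nu(Q)=2^J\ge4K^2>4N$. ∎

### 5.2 Additive PM-CDMs

In the additive models of Cárdenas-Hurtado et al. (2025), each $f_j$ is affine in $\mathbf d$. Their pure items are the same as ours, and Lemma 6 holds for all values of the other item parameters. Designs (A) and (C) and the proof of Theorem 1(iii) therefore give the following result.

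**Corollary 3.** *An additive PM-CDM with at least two pure items per attribute is generically identifiable if $K\ge3$, or if $K=2$ and there is a fifth pure item. For every $K$, four pure items per attribute make it globally identifiable.*

### 5.3 Examples of Real $Q$-Matrices

We consider the two tests analyzed by Shang et al. (2021), with the $Q$-matrices printed in Wu et al. (2026).

The fraction subtraction test has $J=20$ and $K=8$, and six of its attributes have no pure item. Items 6, 9, 15, 2, 12, 11, 4 and 1, taken in this order, each introduce one new attribute. So $Q$ has rank 8, and (5.1) gives $\nu(Q)\ge1792$.

The numbers of items requiring one to five attributes are 3, 6, 4, 6 and 1. Hence $N=234$ for PM-GDINA and $N=84$ for PM-DINA, and $4N\le936$ in both cases. Every attribute is required by at least two items. By Theorem 1(i), both models are generically identifiable.

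In the ECPE test, items 10, 13, 14 and 25 are pure for the morphosyntactic attribute. Items 2, 8, 23 and 24 are pure for the cohesive attribute, and items 4, 5, 6 and 9 are pure for the lexical attribute. By Theorem 1(iii), PM-DINA and PM-GDINA are identifiable at every parameter point.

## 6 Discussion

Every design covered by the theorems of Wu et al. (2026) is generically one-to-one, and their additional pure item is unnecessary when $K\ge3$. Once $Q$ has enough distinct subset sums, pure items are not needed at all, and two items per attribute is the exact requirement.

Some limitations remain. The bound $\nu(Q)>4N$ is not necessary, as the small designs of Section 4.5 show, and we have not classified all $Q$-matrices that fall outside Theorem 1. The exceptional null sets are not described explicitly. Recovery of $Q$ and $K$ is proved only against models with no more parameters than the true one. The necessity of four pure items for global identifiability uses constant non-pure items, so stricter monotonicity constraints might lower that number.

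Finally, the proofs use the Gaussian form of the latent distribution in an essential way, and they give no bound on the sample size needed for accurate estimation. The stability of recovery, particularly for the very short tests of Corollary 2, remains to be studied.
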